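# How far can penalties improve affine decision rules? Tight bounds for metric robust location-transportation problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much the penalty scheme (MLRC) of Ardestani-Jaafari and Delage can achieve in the robust location-transportation problem with a uniform price, metric transportation costs, and downward demand deviations within a budget $\Gamma\ge1$. A model has guarantee $(\alpha,\beta)$ if, for all capacities, it certifies at least the fully adjustable profit obtained after multiplying transportation costs by $\alpha$ and the budget by $\beta$. With the closed-form penalties proposed so far, even the semidefinite model needs $\alpha=\Omega(N)$ for fixed $\beta$, on $N$ sites lying on a line. Allowing negative shipments at a penalty of twice the distance gives, for every fixed $\beta>2$, $\alpha=O(\log N)$ in general and $\alpha=O(1)$ in the plane and on planar networks. For $\beta\ge100$ it gives $\alpha=O(1+(\log\Gamma)/\beta)$. No system of linear penalties that is valid at all dual vertices improves these orders, and none has a finite $\alpha$ for $\beta<2$. With conic inequalities added, the threshold $2$ remains, and $\alpha=\Omega(\sqrt{\log N})$ is necessary for fixed $\beta$.

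**Keywords:** Two-stage robust optimization, linearized robust counterpart, location-transportation, resource augmentation, padded decomposition

## 1 Introduction

In a robust location-transportation problem, capacities $x_i$ are installed at facilities $i\in\mathcal I$ before the demands of the customers $j\in\mathcal J$ are known. Shipments are chosen afterwards. With a selling price $r$ and unit transportation costs $d_{ij}$, one maximizes $g(x)-c(x)$ over a set $\mathcal X\subseteq\mathbb R^{\mathcal I}_+$. Here $c$ collects the first-stage costs, and

$$g(x):=\min_{\delta\in\mathcal U(\Gamma)}\ \max_y\Big\{\sum_{i,j}(r-d_{ij})y_{ij}\ \Big|\ \sum_i y_{ij}\le\bar\zeta_j-\hat\zeta_j\delta_j,\ \ \sum_j y_{ij}\le x_i,\ \ y\ge0\Big\},\tag{1}$$

with $\mathcal U(\Gamma):=\{\delta\in[0,1]^{\mathcal J}\mid\sum_j\delta_j\le\Gamma\}$. The affinely adjustable robust counterpart (AARC) of Ben-Tal et al. (2004) restricts $y$ to be affine in $\delta$.

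Ardestani-Jaafari and Delage (2019), hereafter AJD, strengthen AARC by letting the affine rule violate the three families of constraints in (1) at unit penalties $u^1,u^2,u^3$. These penalties are bounds on the dual variables. They call the resulting model MLRC, and they obtain SDP-LRC by adding conic inequalities. They show that both models can strictly improve on AARC. Their Remark 1 asks for compact systems of inequalities that tightly enclose the dual vertices, since every such system defines a penalty scheme.

For problem (1), AJD derive closed-form penalties. Their value of $u^3$ brought no gain, so their computational study of MLRC keeps $y\ge0$ as a hard constraint. A footnote observes that a tighter $u^3$, computed by integer programming, might help. The next example shows that the entire profit can depend on this choice.

**Example 1 (Customers on a line)** *Let $n$ be a multiple of 4. Put one facility and one customer at each of the points $1,\dots,n$, with $d_{ij}=|i-j|$, $\bar\zeta_j=\hat\zeta_j=1$ and $\Gamma=2$. Let $r=2n^2$, $\mathcal X=[0,1/2]^n$ and $c(x)=(r-1/2)\sum_ix_i$. No policy earns more than $n/4$. AARC builds nothing and earns $0$, and so do MLRC and SDP-LRC with the closed-form penalties of AJD. With $u^3_{ij}=2d_{ij}$, MLRC certifies a profit of at least $n/4-3$. Appendix A verifies these claims.*

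We write T-MLRC for MLRC with

$$u^1_j=u^2_i=r,\qquad u^3_{ij}=2d_{ij}.\tag{2}$$

The T stands for transshipment, because a negative shipment is now charged as a movement in the opposite direction.

Profit is a difference of two terms, so profit ratios can be distorted at will through the first-stage costs. We therefore compare each model with the exact solution of a harder instance. Let $g(x;\alpha,\Gamma')$ denote (1) with costs $\alpha d_{ij}$ and budget $\Gamma'$. For $\alpha,\beta\ge1$, a conservative bound $\hat g\le g$ has **guarantee $(\alpha,\beta)$** on an instance if

$$\hat g(x)\ \ge\ g(x;\alpha,\beta\Gamma)\qquad\text{for all }x\ge0.\tag{3}$$

The decision recommended by such a model earns at least the optimal profit of the harder instance, whatever $\mathcal X$ and $c$ are. Neither the price nor the capacities are altered.

For metric costs, $\Gamma\ge1$ and $N=|\mathcal I|+|\mathcal J|$, our contributions are as follows.

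- For every fixed $\beta>2$, T-MLRC has a guarantee with $\alpha=O(\log N)$, and with $\alpha=O(1)$ in the Euclidean plane and on planar networks. For $\beta\ge100$ it has $\alpha=O(1+(\log\Gamma)/\beta)$, independently of $N$. The closed-form penalties of AJD need $\alpha=\Omega(N)$ for fixed $\beta$, even in SDP-LRC.
- When every location hosts both a facility and a customer, the penalties (2) describe exactly the convex hull of the dual vertices. This answers the question in Remark 1 of AJD for these instances.
- Every linear penalty system that is valid at the dual vertices needs $\alpha\beta=\Omega(\log\Gamma)$, and needs $\alpha=\Omega(\log N)$ for fixed $\beta$. None has a finite $\alpha$ when $\beta<2$. Thus both orders and the threshold $2$ are optimal.
- SDP-LRC with any such system is subject to the same threshold, and needs $\alpha=\Omega(\sqrt{\log N})$ for fixed $\beta$.

The closest guarantees that we know of concern other settings. El Housni and Goyal (2021) prove a tight, slightly sublogarithmic ratio for affine rules in budgeted covering problems with nonnegative recourse matrices. They also show that the gap can be unbounded under transportation recourse. El Housni et al. (2021) obtain the ratio $O(\log\Gamma/\log\log\Gamma)$ for static assignments in a metric cost-minimization model, in which additional supply can be bought. Leclère (2026) characterizes when AARC is exact for all right-hand sides. None of these results bounds the performance of penalized rules or gives a guarantee for (1) at fixed capacities.

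Section 2 describes the models. Section 3 proves the guarantees, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 The penalized models

We call the elements of the disjoint union $\mathcal N:=\mathcal I\cup\mathcal J$ *sites*. The following assumption is in force throughout.

**Assumption 1** *The costs $d_{ij}$ are distances in a pseudometric $d$ on $\mathcal N$, so distinct sites may share a location. Moreover, $r>0$, $\Gamma\ge1$ and $0<\hat\zeta_j\le\bar\zeta_j$.*

Write the dual variables of the three families of constraints in (1) as

$$\lambda^1_j=f(j),\qquad\lambda^2_i=r-f(i),\qquad\lambda^3_{ij}=d_{ij}-f(i)+f(j).$$

Then $g(x)$ is the minimum over $\mathcal D\times\mathcal U(\Gamma)$ of

$$\Pi(x,f,\delta):=\sum_ix_i\,(r-f(i))+\sum_j(\bar\zeta_j-\hat\zeta_j\delta_j)f(j),$$

where $\mathcal D:=\{f\in\mathbb R^{\mathcal N}\mid f(j)\ge0,\ f(i)\le r,\ f(i)-f(j)\le d_{ij}\}$.

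A *valid penalty system* is a polyhedron $\mathcal Q\subseteq\mathcal D$ that contains all vertices of $\mathcal D$. By Propositions 2, 4 and 5 and Remark 1 of AJD, the corresponding penalized affine rules certify the bound

$$\begin{aligned}g_{\mathcal Q}(x):=\min_{p,f,(f^j)}\quad&\sum_ix_i(r-f(i))+\sum_j\big(\bar\zeta_jf(j)-\hat\zeta_jf^j(j)\big)\\ \text{subject to}\quad&f^j\in p_j\mathcal Q,\quad f-f^j\in(1-p_j)\mathcal Q\qquad\forall j\in\mathcal J,\\&\Gamma f-\sum_jf^j\in\Big(\Gamma-\sum_jp_j\Big)\mathcal Q,\qquad p\in\mathcal U(\Gamma).\end{aligned}\tag{4}$$

Here $p$ stands for $\delta$, the function $f^j$ linearizes $\delta_jf$, and $t\mathcal Q$ is obtained by multiplying the right-hand sides of $\mathcal Q$ by $t$. Shrinking $\mathcal Q$ can only increase $g_{\mathcal Q}$. AARC corresponds to $\mathcal Q=\mathcal D$, and T-MLRC corresponds to

$$\mathcal Q^*:=\{f\in[0,r]^{\mathcal N}\mid|f(i)-f(j)|\le d_{ij}\ \ \forall i\in\mathcal I,\ j\in\mathcal J\}.$$

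The next lemma is a form of the duality of Kantorovich and Rubinstein (1958). Call an instance *paired* if every site is at distance zero from a site of the other type.

**Lemma 1** *The system $\mathcal Q^*$ is valid. In a paired instance it is the convex hull of the vertices of $\mathcal D$, and hence is contained in every valid system.*

**Proof.** At a vertex, each coordinate appears in a tight constraint. Hence

$$f(j)=\max\{0,\max_i(f(i)-d_{ij})\},\qquad f(i)=\min\{r,\min_j(f(j)+d_{ij})\},$$

and so $0\le f\le r$. The inequality $f(j)-f(i)\le d_{ij}$ is clear if $f(j)=0$ or $f(i)=r$. Otherwise $f(j)=f(i')-d_{i'j}$ and $f(i)=f(j')+d_{ij'}$ for some $i',j'$. Then $f(j)-f(i)\le d_{i'j'}-d_{i'j}-d_{ij'}\le d_{ij}$.

In a paired instance, consider the face of $\mathcal D$ on which $f(i)=f(j)$ whenever $d_{ij}=0$. It contains $\mathcal Q^*$. Replacing each site by a partner at distance zero in the constraints of $\mathcal D$ shows that it is also contained in $\mathcal Q^*$. Thus $\mathcal Q^*$ is a bounded face that contains every vertex. □

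Call *slacks* the affine functions whose nonnegativity defines $\mathcal Q\times\mathcal U(\Gamma)$. The SDP-LRC bound $g^{\rm SDP}_{\mathcal Q}\ge g_{\mathcal Q}$ linearizes all products of two slacks and requires the moment matrix of $(1,f,\delta)$ to be positive semidefinite (AJD, Proposition 6). We bound it from above with the following test.

**Lemma 2** *Let $(F,\delta)$ be a square-integrable random vector, not necessarily supported on $\mathcal Q\times\mathcal U(\Gamma)$. Suppose that every product of two slacks has nonnegative expectation. Then $g^{\rm SDP}_{\mathcal Q'}(x)\le\mathbb E\,\Pi(x,F,\delta)$ for all $x\ge0$ and all systems $\mathcal Q'\supseteq\mathcal Q$.*

**Proof.** The constant $1=\delta_j+(1-\delta_j)$ is a sum of slacks. By Farkas' lemma, every slack for $\mathcal Q'$ is therefore a nonnegative combination of slacks for $\mathcal Q$. The moments of $(F,\delta)$ are thus feasible in SDP-LRC for $\mathcal Q'$. □

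## 3 Improving MLRC using negative shipments

Let $B(q,s)$ be the closed ball of radius $s$ around a site $q$. A partition of $\mathcal N$ *cuts* a ball if the ball meets two clusters. For $\kappa\ge2$, we call $d$ *$\kappa$-decomposable* if, for each $\Delta>0$, some random partition into clusters of diameter at most $\Delta$ cuts each ball $B(q,s)$ with probability at most $\kappa s/\Delta$.

A randomly shifted grid gives $\kappa=6$ in the Euclidean plane. Shortest-path metrics of weighted planar graphs, and their subsets, have $\kappa=O(1)$ (Klein et al. 1993, Abraham et al. 2019). Every metric has $\kappa=8(1+\ln N)$, by the case $Z=\mathcal N$ of the following construction of Călinescu et al. (2005).

**Lemma 3** *Let $Z\subseteq\mathcal N$, $\Delta>0$ and $z\ge1$. There is a random partition in which every cluster has diameter at most $\Delta$ or is disjoint from $Z$, and which cuts $B(q,s)$ with probability at most $8(1+\ln z)s/\Delta$ whenever $|Z\cap B(q,\Delta)|\le z$.*

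**Proof.** Draw $R$ uniformly from $[\Delta/4,\Delta/2]$ and order $Z$ at random. Assign each site to the first member of $Z$ within distance $R$. The unassigned sites form one more cluster.

We may assume $s\le\Delta/2$. If $B(q,s)$ is cut, then the first $w\in Z$ with $d(q,w)\le R+s$ exists and satisfies $|d(q,w)-R|\le s$. It lies in $B(q,\Delta)$ and precedes all other members of $Z$ that are at least as close to $q$. For the $l$-th closest member, this has probability at most $8s/(l\Delta)$. Sum over $l\le z$. □

**Proposition 1** *There is an absolute constant $C$ such that, under Assumption 1, T-MLRC has*

1. *guarantee $(C\kappa/\varepsilon^3,\ 2+\varepsilon)$ for all $\varepsilon\in(0,1]$, if $d$ is $\kappa$-decomposable;*
2. *guarantee $\big(C(1+(\ln\Gamma)/\beta),\ \beta\big)$ for all $\beta\ge100$.*

The proof occupies the rest of this section. Rescale so that $r=1$. Let $\tilde d$ be the shortest-path distance in the complete bipartite graph on $\mathcal I\cup\mathcal J$ with edge lengths $d_{ij}$. Then $\tilde d(i,j)=d_{ij}$, and $\mathcal Q^*$ consists of the functions $\mathcal N\to[0,1]$ that are 1-Lipschitz for $\tilde d$. In the rest of this section, balls, diameters and Lipschitz constants refer to $\tilde d$ unless stated otherwise.

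Fix a feasible solution of (4) for $\mathcal Q^*$, and put $t_j:=f^j(j)\le p_j$. The function $f$ belongs to $\mathcal Q^*$, and every site $w$ satisfies

$$0\le f^j(w)\le f(w),\qquad\sum_jf^j(w)\le\Gamma f(w),\qquad t_j\le f^j(w)+p_j\,\tilde d(j,w).\tag{5}$$

We will construct a random $\alpha$-Lipschitz function $F:\mathcal N\to[0,1]$ and a random $\delta\in\mathcal U(\beta\Gamma)$ with

$$\mathbb EF=f,\qquad\mathbb E[\delta_jF(j)]\ge t_j\quad\forall j.\tag{6}$$

This suffices. By weak duality, $g(x;\alpha,\beta\Gamma)\le\mathbb E\,\Pi(x,F,\delta)$, and by (6) the right-hand side is at most the objective value in (4).

Customers with $t_j=0$ receive $\delta_j=0$. From now on, $j$ ranges over $\mathcal J^+:=\{j\mid t_j>0\}$. For a vector $t$ and a set of sites $S$, we write $t(S):=\sum_{j\in S\cap\mathcal J^+}t_j$. Fix parameters $\theta\in(0,1/2]$ and $K>0$, and let $\omega:=1-\theta$.

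### 3.1 Choosing a local scale

We first find, around each site, the largest region that about one budget can cover. Call a radius $s\ge0$ *overloaded* at $q$ if

$$t(B(q,s))>(1+\theta)\,\Gamma\min_{B(q,2s)}f.$$

Let $\rho(q)$ be the smaller of $1/K$ and the least overloaded radius at $q$. The latter is attained when it is finite, because balls are closed and $\mathcal N$ is finite.

By (5), radius zero is never overloaded, so $\rho>0$. If $s$ is overloaded at $q$, then $s+\tilde d(q,w)$ is overloaded at $w$. Hence $\rho$ is 1-Lipschitz. Define

$$v_j:=\max\Big\{t_j,\ \min_{B(j,\rho(j)/2)}f\Big\}\le f(j),\qquad a_j:=t_j/v_j\in(0,1].$$

**Lemma 4** *We have $a(B(q,\rho(q)/4))\le(1+\theta)\Gamma$ for every site $q$. Moreover,*

$$\sum_{j:\ \rho(j)<1/K}\frac{t_j}{\rho(j)}\le\frac{5\Gamma}{\theta}.$$

**Proof.** Let $\mu$ be the minimum of $f$ on $B(q,\rho(q))$. The radius $\rho(q)/2$ is not overloaded, so $t(B(q,\rho(q)/4))\le(1+\theta)\Gamma\mu$. If $\mu=0$, this ball contains no member of $\mathcal J^+$. Otherwise, each $j$ in the ball has $\rho(j)\le5\rho(q)/4$. Thus $B(j,\rho(j)/2)\subseteq B(q,\rho(q))$ and $v_j\ge\mu$. The first claim follows.

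For the second claim, group the customers with $\rho(j)<1/K$ greedily. Select a remaining customer $e$ with the smallest $\rho(e)$, and put $B_e:=B(e,\rho(e))$. Remove the set $J_e$ of all remaining $j$ for which $B(j,\rho(j))$ meets $B_e$, and repeat. The selected balls are pairwise disjoint.

Let $w$ minimize $f$ on $B(e,2\rho(e))$. Since $\rho(e)$ is overloaded at $e$, (5) gives

$$(1+\theta)\Gamma f(w)<t(B_e)\le\Gamma f(w)+3\rho(e)\,p(B_e).$$

Hence $\Gamma f(w)/\rho(e)\le3p(B_e)/\theta$. Each $j\in J_e$ has $\rho(j)\ge\rho(e)$ and $\tilde d(j,w)\le\rho(j)+3\rho(e)\le4\rho(j)$. Using (5) again,

$$\sum_{j\in J_e}\frac{t_j}{\rho(j)}\le\frac{\Gamma f(w)}{\rho(e)}+4p(J_e)\le\frac3\theta\,p(B_e)+4p(J_e).$$

The sum over $e$ is at most $(3/\theta+4)\Gamma\le5\Gamma/\theta$. □

### 3.2 Decomposing the dual solution by slope

Next we write most of $f$ as an average of functions whose heights match the local scale. The device is borrowed from real interpolation theory (see Brudnyi and Krugljak 1991). Put $K':=1+2K$, and for $\sigma\ge0$ define

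$$f_\sigma(q):=\min\Big\{\sigma K\rho(q),\ \min_w\big[f(w)+\sigma K'\tilde d(q,w)\big]\Big\}.$$

This function is $\sigma K'$-Lipschitz in $q$, and $f_\sigma\le\min\{f,\sigma\}$. As a function of $\sigma$, it is concave, nondecreasing, zero at $\sigma=0$, and at most $\sigma K\rho(q)$. Consequently, the difference quotients

$$G_k:=\frac{f_{\omega^k}-f_{\omega^{k+1}}}{\theta\omega^k}\qquad(k\ge1)$$

satisfy $0\le G_k\le K\rho\le1$ and are $(2K'/\theta)$-Lipschitz. Let $\ell$ be a random integer with $\mathbb P(\ell=k)=\theta\omega^{k-1}$ for $k\ge1$. Telescoping gives

$$\omega\,\mathbb E\big[G_\ell\,\mathbf 1_{\{\ell\ge k\}}\big]=f_{\omega^k}.\tag{7}$$

Customer $j$ will deviate only when $\ell$ reaches a threshold $k_j$.

**Lemma 5** *There are integers $k_j\ge1$ such that $f_{\omega^{k_j}}(j)\ge v_j$ whenever $k_j>1$, and such that $\pi_j:=\mathbb P(\ell\ge k_j)$ satisfies*

$$\sum_ja_j\pi_j\le\beta_0\Gamma,\qquad\text{where }\ \beta_0:=\frac1{\omega^2}\Big(1+\frac5{K\theta}\Big).$$

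**Proof.** Put $\sigma_j:=\max\{p_j,\ v_j/(K\rho(j))\}$. We claim that $f_\sigma(j)\ge v_j$ for all $\sigma\ge\sigma_j$. Clearly $\sigma K\rho(j)\ge v_j$, so it remains to check that $f(w)+\sigma K'\tilde d(j,w)\ge v_j$ for every $w$. If $v_j=t_j$, this follows from (5). Otherwise $f\ge v_j$ on $B(j,\rho(j)/2)$, while outside this ball $\sigma K'\tilde d(j,w)\ge\sigma K\rho(j)\ge v_j$.

Let $k_j$ be the least $k\ge1$ with $\omega^{k+1}<\sigma_j$. If $k_j>1$, then $\omega^{k_j}\ge\sigma_j$, which proves the first assertion.

For the second, note that $\pi_j=\omega^{k_j-1}\le\sigma_j/\omega^2$ and $a_j\sigma_j\le\max\{p_j,t_j/(K\rho(j))\}$. This maximum equals $p_j$ when $\rho(j)=1/K$. Summing over $j$ and applying Lemma 4 completes the proof. □

### 3.3 Assembling the scenarios

We now use a separate copy of $\ell$ on each cluster of a random partition at scale $\rho$. Such variable-scale partitions and their cutoff functions follow ideas of Lee and Naor (2005).

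**Lemma 6** *Let $A\in[0,1]^{\mathcal J^+}$ satisfy $A(B(q,\rho(q)/9))\le\Gamma_1$ for all $q$, and let $\kappa'\ge1$. Suppose that for each $\Delta>0$ there is a random partition $\mathcal P_\Delta$ such that*

- *every cluster has diameter at most $\Delta$ or $A$-weight zero;*
- *$B(q,s)$ is cut with probability at most $\kappa's/\Delta$ whenever $\rho(q)\ge9\Delta$.*

*Then there are a random $F:\mathcal N\to[0,1]$ with Lipschitz constant at most $(4+170K\kappa')/\theta$, and a random $\delta\in\mathcal U(\Gamma_1+\sum_jA_j\pi_j)$, such that $\mathbb EF=f$ and $\mathbb E[\delta_jF(j)]\ge A_jv_j$ for all $j$.*

**Proof.** *Step 1: the partition.* Draw $U$ uniformly from $[0,1)$, and give site $q$ the level $\lfloor\log_2\rho(q)-U\rfloor$. Partition the sites of level $k$ according to $\mathcal P_{2^k/9}$, drawn independently of $U$. The scale used at $q$ lies in $(\rho(q)/36,\rho(q)/9]$. Hence every cluster has $A$-weight at most $\Gamma_1$.

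Let $z:=s/\rho(q)\le1/2$. On $B(q,s)$, the values of $\log_2\rho$ lie in an interval of length $\log_2\frac{1+z}{1-z}\le4z$. So the ball meets two levels with probability at most $4z$. It is cut by the partition used for the level of $q$ with probability at most $36\kappa'z$.

Put $\gamma:=\theta/(40\kappa')$. It follows that $B(q,\gamma\rho(q))$ is cut with probability at most $\theta$.

*Step 2: the cutoff.* Let $P(q)$ be the cluster containing $q$, and set

$$b(q):=\min\{\gamma\rho(q),\ \tilde d(q,\mathcal N\setminus P(q))\},\qquad\bar b:=\mathbb Eb,\qquad\chi:=\omega b/\bar b.$$

The functions $b$ and $\bar b$ are 1-Lipschitz, and $\bar b\ge\omega\gamma\rho$ by Step 1. Thus $\mathbb E\chi=\omega$ and $0\le\chi\le b/(\gamma\rho)\le1$. Moreover,

$$|\chi(q)-\chi(w)|=\frac{|\omega(b(q)-b(w))+\chi(w)(\bar b(w)-\bar b(q))|}{\bar b(q)}\le\frac{4\,\tilde d(q,w)}{\gamma\rho(q)}.\tag{8}$$

*Step 3: the deviations.* Given the partition, assign to each cluster $P$ a variable $\ell_P$ with the law of $\ell$. Put $\delta_j:=A_j\mathbf 1_{\{\ell_{P(j)}\ge k_j\}}$. Each load $\delta(P)$ takes finitely many values in $[0,\Gamma_1]$.

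Suppose that two random variables each range over an interval of length $\Gamma_1$. Realize one as a nondecreasing function, and the other as a nonincreasing function, of the same uniform variable. Their increments have opposite signs, so their sum also ranges over an interval of length $\Gamma_1$.

By induction, we can couple the $\ell_P$ so that the total load has this property. Its conditional mean is $\sum_jA_j\pi_j$, so $\delta\in\mathcal U(\Gamma_1+\sum_jA_j\pi_j)$ almost surely. For each $q$, the variable $\ell_{P(q)}$ is independent of the partition, because its conditional law is always that of $\ell$.

*Step 4: the dual function.* Let $F_0(q):=\chi(q)\,G_{\ell_{P(q)}}(q)\in[0,1]$. By (7),

$$\mathbb EF_0=f_\omega,\qquad\mathbb E[\delta_jF_0(j)]=A_jf_{\omega^{k_j}}(j).$$

Within a cluster, (8) and $G_k\le K\rho$ show that $F_0$ has Lipschitz constant at most $4K/\gamma+2K'/\theta$. If $q$ and $w$ lie in different clusters, then both $F_0(q)$ and $F_0(w)$ lie in $[0,K\tilde d(q,w)/\gamma]$. The same constant is therefore valid on all of $\mathcal N$.

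To correct the mean, put

$$\psi:=\frac{1-f}{1-f_\omega}\in[0,1],\qquad F:=1-\psi\,(1-F_0).$$

Then $F_0\le F\le1$ and $\mathbb EF=f$. Since $1-f_\omega\ge\theta$, the function $\psi$ is $((1+K')/\theta)$-Lipschitz. The Lipschitz constant of $F$ is thus at most $(160K\kappa'+4+6K)/\theta\le(4+170K\kappa')/\theta$.

If $k_j>1$, then $\mathbb E[\delta_jF(j)]\ge A_jf_{\omega^{k_j}}(j)\ge A_jv_j$ by Lemma 5. If $k_j=1$, then $\delta_j=A_j$ surely, and the expectation is $A_jf(j)\ge A_jv_j$. □

### 3.4 Proof of Proposition 1

**Part 1.** We first show that $\tilde d$ is $2\kappa$-decomposable. Let $\nu(q)$ be the distance from $q$ to the nearest site of the other type. For $q\ne w$,

$$\max\{d(q,w),\nu(q),\nu(w)\}\le\tilde d(q,w)\le d(q,w)+2\nu(q).$$

Take a random partition for $d$ at scale $\Delta/2$, and turn every site with $\nu>\Delta/4$ into a singleton. All clusters then have $\tilde d$-diameter at most $\Delta$. A $\tilde d$-ball of radius $s\le\Delta/4$ with more than one site contains no site with $\nu>\Delta/4$. It is therefore cut with probability at most $2\kappa s/\Delta$. For $s>\Delta/4$ this bound is trivial.

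Now apply Lemma 6 with $A=a$, $\Gamma_1=(1+\theta)\Gamma$, $\kappa'=2\kappa$, $\theta=\varepsilon/10$ and $K=\theta^{-2}$. Since $a_jv_j=t_j$, we obtain (6) with $\alpha=O(\kappa/\varepsilon^3)$. By Lemma 5, the budget factor is at most

$$1+\theta+\frac{1+5\theta}{(1-\theta)^2}\le2+10\theta=2+\varepsilon.$$

**Part 2.** Take $\theta=1/2$ and $K=720/\beta$. We sample customers so that only $O(\Gamma)$ of them remain near any site.

Form $Z_0$ by including each $j$ independently with probability $\min\{1,2a_j\}$. Call $j$ *light* if $a_j<1/2$. Obtain $Z$ from $Z_0$ by deleting every light $j$ for which

$$|(Z_0\setminus\{j\})\cap B(j,\rho(j)/4)|>12\Gamma\qquad\text{or}\qquad\pi(Z_0\setminus\{j\})>8\beta_0\Gamma.$$

By Lemmas 4 and 5 and Markov's inequality, each of these events has probability at most $1/4$. Both are determined by the draws for the other customers. Hence $\mathbb P(j\in Z)\ge a_j$ for every $j$.

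Every outcome satisfies $\pi(Z)\le9\beta_0\Gamma$. Indeed, $\pi(Z)\le8\beta_0\Gamma+1$ if $Z$ has a light member, and $\pi(Z)\le2\beta_0\Gamma$ otherwise.

Every outcome also satisfies $|Z\cap B(q,\rho(q)/9)|\le13\Gamma$ for all $q$. If this ball contains a light $j\in Z$, then $\rho(j)\ge8\rho(q)/9$. The ball then lies in $B(j,\rho(j)/4)$, so the count is at most $12\Gamma+1$. Otherwise the count is at most $3\Gamma$, by Lemma 4.

Conditionally on $Z$, apply Lemma 6 with $A=\mathbf 1_Z$, $\Gamma_1=13\Gamma$ and the partitions of Lemma 3, so that $\kappa'=8(1+\ln(13\Gamma))$. Averaging over $Z$ gives (6). The budget factor is $13+9\beta_0=49+\beta/2\le\beta$, and the Lipschitz constant is $O(1+(\ln\Gamma)/\beta)$. □

**Remark 1** *By Lemma 1, the tightest coordinate bounds on the dual vertices, which AJD compute by integer programming, are at most those in (2). Proposition 1 therefore holds for them as well. No negative shipment is ever carried out, since the transportation problem is solved again once demand is observed.*

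## 4 Limits of valid inequalities

All instances in this section are paired and have positive margins $r-d_{ij}$. By Lemma 1, it suffices to treat $\mathcal Q^*$.

We violate (3) at $x=\mathbf 1$. All the bounds are nondecreasing in $x$, so the same gaps appear in the optimal values when $\mathcal X=[0,1]^{\mathcal I}$ and $c=0$. We also use the fact that the recourse profit is concave in $\delta$. For an integer budget, some binary $\delta$ is therefore a worst case.

### 4.1 The budget must be doubled

**Proposition 2** *For every $\beta\in[1,2)$, there is an instance with three locations in the plane on which, for every valid $\mathcal Q$, neither $g_{\mathcal Q}$ nor $g^{\rm SDP}_{\mathcal Q}$ has guarantee $(\alpha,\beta)$ for any $\alpha$.*

**Proof.** Choose an integer $\Gamma\ge3$ with $\beta\Gamma\le2\Gamma-3$. Let $\tau:=\Gamma/(\Gamma-1)$ and $r\in(1,\tau)$. At each corner of a unit equilateral triangle, put one facility and $\Gamma-1$ customers with $\bar\zeta_j=\hat\zeta_j=1$.

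A binary scenario with budget $2\Gamma-3$ removes all the customers of at most one corner. Thus $g(\mathbf 1;\alpha,\beta\Gamma)\ge2r$ for every $\alpha$.

We use the degree-two knapsack moments of Grigoriev (2001). Let $\xi\in\mathbb R^3$ be Gaussian with means $\tau/3$, variances $\tau(3-\tau)/9$ and pairwise correlations $-1/2$. Then $\sum_k\xi_k=\tau$ almost surely, and $\mathbb E[\xi_k(1-\xi_k)]=0$. For $k\ne l$,

$$\mathbb E[\xi_k\xi_l]=\frac{\tau(\tau-1)}6,\qquad\mathbb E[\xi_k(1-\xi_l)]=\frac{\tau(3-\tau)}6,\qquad\mathbb E[(1-\xi_k)(1-\xi_l)]=\frac{(2-\tau)(3-\tau)}6,$$

and all three are nonnegative.

Set $F=\xi_k$ and $\delta_j=\xi_k$ at corner $k$. The budget slack vanishes, and every other slack is a nonnegative combination of the $\xi_k$ and $1-\xi_k$. Lemma 2 gives $g^{\rm SDP}_{\mathcal Q}(\mathbf 1)\le3r-\tau<2r$. □

### 4.2 A logarithmic lower bound for linear inequalities

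Given a metric space $(V,d)$ with $n$ points, put one facility and one customer with $\bar\zeta_j=\hat\zeta_j=n$ at each point. At $x=\mathbf 1$, every facility can ship its unit to the nearest surviving customer. Hence, if $\lceil\beta\Gamma\rceil<n$,

$$g(\mathbf 1;\alpha,\beta\Gamma)\ \ge\ nr-\alpha\max_{|S|\le\lceil\beta\Gamma\rceil}\ \sum_{q\in S}d(q,V\setminus S).\tag{9}$$

We first take $V$ to be an expander, as in the flow-cut gap of Leighton and Rao (1999).

**Proposition 3** *There is an absolute constant $c_0>0$ with the following property. For all $\beta\ge1$ and $\Gamma\ge6$, there is an instance with budget $\Gamma$ and $N=O(\beta\Gamma)$ sites on which $g_{\mathcal Q}$, for any valid $\mathcal Q$, has guarantee $(\alpha,\beta)$ only if $\alpha\beta\ge c_0\ln\Gamma$.*

**Proof.** There is a constant $h>0$ such that, for all large even $n$, some 3-regular graph on $n$ vertices has the following property: every set $S$ with $|S|\le n/2$ has at least $h|S|$ neighbours outside $S$ (see Hoory et al. 2006). Take such a graph with $4\beta\Gamma\le n=O(\beta\Gamma)$. Let $d$ be its shortest-path metric, and let $r=n$.

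For $|S|\le n/2$ and $l\ge1$, let $S_l:=\{q\mid d(q,V\setminus S)\ge l\}$. All neighbours of $S_{l+1}$ lie in $S_l$, so $|S_l|\ge(1+h)|S_{l+1}|$. The sum in (9) equals $\sum_l|S_l|\le(1+1/h)|S|$. Thus

$$g(\mathbf 1;\alpha,\beta\Gamma)\ge nr-2(1+1/h)\,\alpha\beta\Gamma.$$

Let $R:=\lfloor\log_2(\Gamma/3)\rfloor\ge1$, so that every ball of radius $R$ has at most $\Gamma$ vertices. In (4), take

$$p_j=\bar p:=\frac{\Gamma}{2n},\qquad f\equiv\bar pR,\qquad f^j:=\bar p\max\{0,R-d(j,\cdot)\}.$$

Both $f^j$ and $f-f^j$ lie in $\bar p\,\mathcal Q^*$, which is contained in $(1-\bar p)\mathcal Q^*$. At most $\Gamma$ of the $f^j$ are nonzero at any point, so $\Gamma f-\sum_jf^j$ is nonnegative. This function is also at most $\Gamma r/2$ and is $(\Gamma/2)$-Lipschitz. It therefore lies in $(\Gamma-\sum_jp_j)\mathcal Q^*$.

The solution is thus feasible. Since $f^j(j)=f(j)$, its value is $nr-\Gamma R/2$. So (3) forces $\alpha\beta\ge R/(4+4/h)$. □

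Together, Propositions 1 and 3 determine the best possible factor.

**Corollary 1** *Consider instances that satisfy Assumption 1, and allow any valid penalty system, of any size, on each instance. For fixed $\beta>2$, the least $\alpha$ that the linear model (4) can guarantee on all instances with at most $N$ sites is $\Theta(\log N)$. For $\beta\ge100$, the least $\alpha\ge1$ that it can guarantee on all instances with budget $\Gamma$ is $\Theta(1+(\log\Gamma)/\beta)$. T-MLRC attains both orders.*

### 4.3 A lower bound for conic inequalities

**Proposition 4** *For every fixed $\beta\ge1$, there are instances with arbitrarily large $N$ on which $g^{\rm SDP}_{\mathcal Q}$, for any valid $\mathcal Q$, has guarantee $(\alpha,\beta)$ only if $\alpha=\Omega(\sqrt{\log N})$.*

**Proof.** Let $m:=\lceil\log_2\beta\rceil+1$ and $k>m$. Let $V$ consist of $k$ copies of $\{0,1\}^k$, with the Hamming distance within each copy and distance $k$ between copies. Use the instance of Section 4.2 with $n=k2^k$, $r=2k$ and $\Gamma=2^{k-m}$. Then $\lceil\beta\Gamma\rceil\le2^{k-1}$.

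*The exact profit.* Consider a subset of one cube with density $\mu\le1/2$, and let $\phi$ be the distance to its complement in that cube. Under the uniform measure, Cauchy–Schwarz gives $(\mathbb E\phi)^2\le\mu\,\mathbb E\phi^2$. Hence $\mathbb E\phi^2\le2\operatorname{Var}\phi$. The Poincaré inequality on the cube (O'Donnell 2014, Chapter 2) gives

$$\operatorname{Var}\phi\le\frac14\sum_{l=1}^k\mathbb E\big(\phi(q)-\phi(q\oplus e_l)\big)^2\le\frac{k\mu}2.$$

So $\mathbb E\phi\le\mu\sqrt k$. Summing over the copies in (9) yields $g(\mathbf 1;\alpha,\beta\Gamma)\ge nr-2\alpha\beta\Gamma\sqrt k$.

*The semidefinite bound.* Choose uniformly at random a copy, a set of $m$ coordinates, and values for these coordinates. Let $\delta$ be the indicator of the resulting subcube. Then $\sum_q\delta_q=\Gamma$ and $\mathbb E\delta_q=\bar p:=2^{-m}/k$. Put $F:=R\delta$, where $R:=k/(2m)$.

The budget slack vanishes. Every other slack is a nonnegative combination of the $\delta_q$ and $1-\delta_q$, except those for distinct points $q,w$ of one copy. These are positive multiples of $1-W$, where

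$$W:=R(\delta_q-\delta_w)/d(q,w).$$

We have $\mathbb EW=0$ and $|W|\le R$. Since $\mathbb P(\delta_q=1,\delta_w=0)\le\bar p\,m\,d(q,w)/k$, we also have $\mathbb E|W|\le\bar p$. For any point $e$ and any two such variables $W,W'$, it follows that

$$\mathbb E[\delta_e(1-W)]\ge0,\qquad\mathbb E[(1-\delta_e)(1-W)]\ge1-2\bar p\ge0,\qquad\mathbb E[(1-W)(1-W')]\ge1-R\bar p\ge0.$$

Lemma 2 gives $g^{\rm SDP}_{\mathcal Q}(\mathbf 1)\le nr-R\Gamma$. Hence (3) forces $\alpha\ge\sqrt k/(4m\beta)$, while $N=2k2^k$. □

## 5 Conclusions

In metric location-transportation problems, the penalty on the sign constraints determines the worst-case quality of MLRC. For a fixed budget factor above two, setting it to twice the distance reduces the required inflation of transportation costs from at least linear to logarithmic in the number of sites. In the plane the inflation becomes constant. No further linear inequality that is valid at the dual vertices improves these orders or the threshold two.

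The results resemble the bicriteria bounds for graph partitioning and small-set expansion of Even et al. (1999) and Bansal et al. (2014). The linearized budget constraint plays the role of their spreading constraints. The additional requirement here is to reproduce $f$ exactly in expectation while staying within $[0,r]$. This is what leaves the price and the capacities unchanged.

The constants in Proposition 1 are large, and we have not tested T-MLRC numerically. The lower bounds of Section 4 do not cover lifted descriptions of the dual set, or penalties that cut off dual vertices by exploiting a particular $\mathcal X$ or $\mathcal U$. The case $\beta=2$ remains open. So does the exact order for SDP-LRC with the best valid penalties, which for fixed $\beta>2$ lies between $\sqrt{\log N}$ and $\log N$.

## Appendix A Verification of Example 1

**The closed-form penalties.** In this instance, Section 5.1 of AJD gives $u^1_j=u^2_i=r$ and $u^3_{ij}=r+d_{ij}$. The last bound is implied by the others. The penalty system is therefore $\mathcal Q^0:=\mathcal D\cap[0,r]^{\mathcal N}$, whether or not $y\ge0$ is enforced.

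Let $\delta$ be the indicator of a uniformly random pair of points, and let $T:=(n-1)/2$. Put $F(j):=r\delta_j$ at customers and $F(i):=T\delta_i$ at facilities. The budget slack vanishes. Every other slack is a nonnegative combination of the $\delta_k$, the $1-\delta_k$, and

$$s_{ij}:=1+r\delta_j-T\delta_i\qquad(i\ne j).$$

We have $T\,\mathbb E\delta_i\le1$, and $r\,\mathbb E[\delta_j\delta_k]\ge4$ for all $j,k$. Also $\mathbb P(\delta_i=1\mid\delta_k=0)\le2/(n-1)=1/T$. Therefore

$$\mathbb E[\delta_ks_{ij}]\ge4-1>0,\qquad\mathbb E[(1-\delta_k)s_{ij}]\ge\mathbb E[(1-\delta_k)(1-T\delta_i)]\ge0,\qquad\mathbb E[s_{ij}s_{kl}]\ge4r-2(r+1)\ge0.$$

Lemma 2 gives

$$g_{\mathcal D}(x)\le g_{\mathcal Q^0}(x)\le g^{\rm SDP}_{\mathcal Q^0}(x)\le\Big(r-\frac{n-1}n\Big)\sum_ix_i.\tag{10}$$

For $x\ne0$ this is less than $c(x)$, while all three bounds vanish at $x=0$. So $x=0$ is the unique optimal decision of each model.

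**The inflation that these penalties require.** Let $L:=\lceil2\beta\rceil\le n/2$ and $x=\frac12\mathbf 1$. Suppose that at most $L$ customers vanish. Each affected facility can be matched greedily to a distinct surviving customer within distance $2L$, and each survivor can absorb an extra half unit. Hence $g(x;\alpha,\beta\Gamma)\ge rn/2-\alpha L^2$. By (10), guarantee $(\alpha,\beta)$ requires $\alpha\ge(n-1)/(2L^2)$, which is $\Omega(N)$ for fixed $\beta$.

**T-MLRC.** Take $x=\frac12\mathbf 1$, and divide the line into blocks of four consecutive points. Use the affine rule

$$y_{ii}=\tfrac12-\tfrac34\delta_i,\qquad y_{ij}=\tfrac14\delta_i\quad\text{for }j\ne i\text{ in the block of }i,$$

with all other shipments equal to zero. Each facility ships $1/2$ in total. Customer $j$ receives $\frac12-\delta_j+\frac14\sum_i\delta_i\le1-\delta_j$, where the sum is over the block of $j$.

Only the constraints $y_{ii}\ge0$ can be violated, by at most $1/4$, and their penalty is $2d_{ii}=0$. The transportation cost is at most $\frac14\cdot6\cdot\Gamma=3$. The certified profit is therefore at least $n/4-3$.

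## References

Abraham, I., C. Gavoille, A. Gupta, O. Neiman, K. Talwar. 2019. Cops, robbers, and threatening skeletons: Padded decomposition for minor-free graphs. SIAM J. Comput. 48(3) 1120–1145.

Ardestani-Jaafari, A., E. Delage. 2019. Linearized robust counterparts of two-stage robust optimization problems with applications in operations management. Les Cahiers du GERAD G–2016–69, second revision. Journal version: INFORMS J. Comput. 33(3), 2021. Statement numbers refer to the report.

Bansal, N., U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, R. Schwartz. 2014. Min-max graph partitioning and small set expansion. SIAM J. Comput. 43(2) 872–904.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. Math. Prog. 99(2) 351–376.

Brudnyi, Yu. A., N. Ya. Krugljak. 1991. Interpolation Functors and Interpolation Spaces, Vol. I. North-Holland.

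Călinescu, G., H. Karloff, Y. Rabani. 2005. Approximation algorithms for the 0-extension problem. SIAM J. Comput. 34(2) 358–372.

El Housni, O., V. Goyal. 2021. On the optimality of affine policies for budgeted uncertainty sets. Math. Oper. Res. 46(2) 674–711.

El Housni, O., V. Goyal, D. Shmoys. 2021. On the power of static assignment policies for robust facility location problems. Proc. IPCO 2021.

Even, G., J. Naor, S. Rao, B. Schieber. 1999. Fast approximate graph partitioning algorithms. SIAM J. Comput. 28(6) 2187–2214.

Grigoriev, D. 2001. Complexity of Positivstellensatz proofs for the knapsack. Comput. Complexity 10(2) 139–154.

Hoory, S., N. Linial, A. Wigderson. 2006. Expander graphs and their applications. Bull. Amer. Math. Soc. 43(4) 439–561.

Kantorovich, L. V., G. S. Rubinstein. 1958. On a space of completely additive functions. Vestnik Leningrad. Univ. 13(7) 52–59.

Klein, P., S. A. Plotkin, S. Rao. 1993. Excluded minors, network decomposition, and multicommodity flow. Proc. STOC 1993, 682–690.

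Leclère, V. 2026. When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389.

Lee, J. R., A. Naor. 2005. Extending Lipschitz functions via random metric partitions. Invent. Math. 160(1) 59–95.

Leighton, T., S. Rao. 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM 46(6) 787–832.

O'Donnell, R. 2014. Analysis of Boolean Functions. Cambridge University Press.
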